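# Refined Copula Recursive Trees: consistency and the exact cost of uniform margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Copula Recursive Tree (CORT) estimator grows a tree and then corrects the leaf weights to obtain uniform margins. It has been stated to be strongly consistent in $L^2$ when the leaves shrink. We show that on trees with distinct breakpoints it is inconsistent for every Hölder copula density except independence. We then determine how many leaves a correction needs in order to preserve the error of a tree with $K$ leaves in dimension $d$. The order is $K$ in $L^1$. In $L^p$, $1<p<\infty$, it is $K^2$ for bounded densities and $K^d$ in general. All three orders are optimal. After this correction, a greedy tree grown on ranks is a genuine copula and is strongly consistent for every copula density in $L^p$, $1\le p<\infty$, with no assumption on diameters. We also obtain polynomial rates on Hölder classes, with the exact worst-case exponent in the bivariate case.

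## 1. Introduction

A nonparametric estimator of a copula density should adapt to the data and have uniform margins. Wavelet estimators [3, 4] attain optimal or nearly optimal rates under smoothness assumptions, but they are not copulas. Checkerboard constructions [5, 6] are copulas, but their grid is fixed in advance. The CORT estimator of Laverny, Masiello, Maume-Deschamps and Rullière [1] aims at both properties. It grows a density estimation tree [2], splitting several coordinates at once, and projects the histogram onto the copula densities that are constant on the same leaves. The main theoretical statement about it [1, Proposition 7] is almost sure convergence in $L^2$, assuming that the diameters of the leaves tend to zero.

Shrinking cells are the classical assumption for data-driven histograms [7]. For greedy regression trees it has been removed for additive models [8, 9] and for oblique splits [10]. Polynomial rates have been obtained under sufficient impurity decrease or other structural conditions [11, 12, 13]; see also [14] for densities. These works do not deal with ranks or with constraints on the margins.

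The constraints turn out to be the central difficulty. On a tree with distinct breakpoints, every copula density constant on the leaves stays a fixed distance away from a given non-constant Hölder density (Proposition 2). The statement of [1] therefore does not hold as written, and the estimator has to change. We refine the tree before imposing the margins, and prove three results.

1. The margins can be imposed on any tree at the cost of a constant factor in the error, and we find the optimal order of the number of leaves that this requires (Propositions 4 and 5).
2. The resulting greedy estimator uses only ranks and is strongly consistent whenever the density belongs to $L^p$, with no condition on diameters (Proposition 8). For $p=1$ this covers every absolutely continuous copula.
3. It converges at a polynomial rate on every Hölder class, and the exponent is exact for bivariate dependence (Proposition 9).

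Section 2 contains the deterministic results on the copulas carried by a tree. Section 3 defines the estimator and proves its consistency and its rates. Section 4 concludes.

## 2. The piecewise linear copulas of a tree

### 2.1. Definitions

Let $d\ge2$, let $\mathbb I=(0,1]^d$, and let $\lambda$ be Lebesgue measure. A *box* is a product $\ell=\ell_1\times\dots\times\ell_d\subset\mathbb I$ of non-empty intervals $\ell_j=(a_j,b_j]$. For an integrable $g$, we write $\bar g_\ell$ for its mean on $\ell$, and $m_jg$ for its $j$th margin, obtained by integrating out the other coordinates. For a finite partition $\mathcal L$ into boxes, put $\Pi_{\mathcal L}g=\sum_{\ell\in\mathcal L}\bar g_\ell\mathbf 1_\ell$. Both $m_j$ and $\Pi_{\mathcal L}$ are contractions for every $L^p$ norm.

The set $\mathcal C$ of copula densities consists of the $c\ge0$ with $m_jc=1$ for all $j$. Those that are constant on each box of $\mathcal L$ form $\mathcal C_{\mathcal L}$. For $0<s\le1$, $H>0$ and $S\subset\{1,\dots,d\}$, let $\mathcal H(s,H,S)$ be the set of $c\in\mathcal C$ such that
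$$|c(u)-c(v)|\le H\sum_{j\in S}|u_j-v_j|^s\qquad\text{for all }u,v.$$

**Definition 1 (Trees).** Let $D\subset\{1,\dots,d\}$ be non-empty, and let $a_j<x_j<b_j$ for $j\in D$. The *simple split* $(x,D)$ cuts $\ell$ into $2^{|D|}$ children along the hyperplanes $\{u_j=x_j\}$, $j\in D$. A *tree* is obtained from $\mathbb I$ by finitely many simple splits. The boxes that appear are its *nodes*, and we denote it by its set $\mathcal L$ of leaves. Further splits give a *refinement*. The tree is *generic* if no two splits use the same hyperplane.

The *grid* $\mathcal G$ of a tree is the refinement obtained by extending all its hyperplanes across $\mathbb I$. If the tree has $K$ leaves, the grid has at most $K$ intervals on each axis.

The estimator of [1] is the element of $\mathcal C_{\mathcal L}$ closest in $L^2$ to the histogram on $\mathcal L$. The consistency argument given there uses $\Pi_{\mathcal L}c\in\mathcal C_{\mathcal L}$. This holds for grids, but not for trees.

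### 2.2. Rigidity of the constraints

**Proposition 1 (Uniform margins on every node).** *Let $\mathcal L$ be generic and $g\in\mathcal C_{\mathcal L}$. For every node $\ell$ and every $j$, the margin $m_j(g\mathbf 1_\ell)$ is constant on $\ell_j$.*

**Proof.** This step function can jump at an interior point $y$ of $\ell_j$ only if $\ell$ or one of its descendants is split along $\{u_j=y\}$. No other split uses that hyperplane, so no leaf outside $\ell$ has a face in it. Hence $m_j(g\mathbf 1_{\mathbb I\setminus\ell})$ does not jump at $y$. Since $m_jg=1$, neither does $m_j(g\mathbf 1_\ell)$. ∎

**Proposition 2 (Failure of approximation).** *There is $A=A(d,s,H)$ such that, for every $c\in\mathcal H(s,H,S)$, every generic tree $\mathcal L$ and every $g\in\mathcal C_{\mathcal L}$,*
$$\|c-1\|_2^2\le A\,\|g-c\|_1^{s/3}.$$

**Proof.** The oscillation of $c$ is at most $dH$. It therefore suffices to prove $\|c-1\|_2^2\le A\theta^s$ whenever $\|g-c\|_1<\theta^3<1$.

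Call a node *bad* if $\int_\ell|g-c|>\theta^2\lambda(\ell)$, and *good* otherwise. Delete the descendants of all bad nodes to obtain a tree $\mathcal L'$. Its bad leaves have total volume at most $\theta$. On a good leaf $g$ is constant, so $\int_\ell|c-\bar c_\ell|\le2\int_\ell|c-g|$. Thus
$$\|c-\Pi_{\mathcal L'}c\|_2^2\le(dH)^2\theta+2dH\theta^3.\tag{1}$$

Let $k$ be a good node, and let $\varphi(y)$ be the mean of $c$ on the section of $k$ at $u_j=y$. By Proposition 1, the mean of $|\varphi-\bar g_k|$ over $k_j$ is at most $\theta^2$. So within distance $\theta$ of either end of $k_j$ there is a point where $|\varphi-\bar g_k|\le\theta$. At both ends, therefore, $|\varphi-\bar c_k|\le\theta+H\theta^s+\theta^2$. If two good siblings $k,k'$ share a face, comparison with the mean on that face gives
$$|\bar c_k-\bar c_{k'}|\le\eta:=2(2+H)\theta^s.$$

Consider a split of a node $\ell$ with side lengths $h_j$, made in proportions $t_j$ and $1-t_j$ for $j\in D$. The Efron–Stein inequality gives
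$$\sum_{k}\lambda(k)(\bar c_k-\bar c_\ell)^2\le\sum_{j\in D}\sum_{\{k,k'\}}t_j(1-t_j)\lambda(k\cup k')(\bar c_k-\bar c_{k'})^2,$$
where $k$ runs over the children, and $\{k,k'\}$ over the pairs of children adjacent in direction $j$. Every such pair satisfies $|\bar c_k-\bar c_{k'}|\le Hh_j^s$.

Sum over the splits of $\mathcal L'$. By orthogonality, the left sides add up to $\|\Pi_{\mathcal L'}c-1\|_2^2$. The weight of a pair is at most the volume of either member, so pairs with a bad member contribute at most $dH^2\theta$. Good pairs in direction $j$ contribute at most $\eta H\sum\lambda(\ell)h_j^st_j(1-t_j)$, the sum being over the splits involving $j$.

The sum of $\lambda(k)|k_j|^s$ over the current leaves starts at $1$, and each such split lowers it by
$$\lambda(\ell)h_j^s\{1-t_j^{1+s}-(1-t_j)^{1+s}\}\ge2s\,\lambda(\ell)h_j^st_j(1-t_j).$$
Hence $\|\Pi_{\mathcal L'}c-1\|_2^2\le dH^2\theta+d\eta H/(2s)$. Adding (1) completes the proof. ∎

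**Remark 1 (Consequence for CORT).** Take complete trees of increasing depth, splitting all coordinates at pairwise distinct points in the middle thirds of the sides. The diameters tend to zero. Yet the estimator of [1] is inconsistent for every Hölder $c\ne1$, however slowly the depth grows.

The failure also occurs when each breakpoint coordinate is chosen among those of the observations or pseudo-observations in the node. Disjoint nodes contain different observations, and a node cannot reuse a hyperplane of an ancestor. Without ties, such a tree is generic whatever the splitting and stopping rules. A collapse to independence, attributed to unsynchronized breakpoints, was already reported for Dataset 2 of [1].

### 2.3. Imposing the margins by refinement

We first remove excess mass and then fill the deficits. This two-step scheme is that of Altschuler, Weed and Rigollet [15] for transport plans. The new issue is to create few leaves.

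**Proposition 3 (Trimming).** *Let $f\ge0$ be constant on the $K$ leaves of a tree, and let $\alpha>0$. There are a refinement with at most $3^dK$ leaves and the same grid, and a function $0\le f^-\le f$ constant on its leaves, such that*
$$m_jf^-\le\alpha\ \text{ for all }j,\qquad\|f-f^-\|_1\le\sum_j\int(m_jf-\alpha)_+ .$$

**Proof.** Fix $j$ and give each leaf a multiplier, initially $0$. Visit the grid intervals $I$ of axis $j$ from left to right. The *load* of $I$ is the value on $I$ of the $j$th margin of $f$, after applying the current multipliers. On arrival it is at most $\alpha$, because leaves met for the first time have multiplier $0$.

Raise the multipliers of the leaves with $I\subset\ell_j$ towards $1$, one leaf at a time. Stop when the load reaches $\alpha$ or all these multipliers equal $1$. On the slab $\{u_j\in I\}$, define the new function as $f$ times the current multipliers. Its $j$th margin is $\min(m_jf,\alpha)$.

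Each raise either brings a multiplier to $1$, which happens at most once per leaf, or is the last raise on its interval. So there are at most $2K$ raises. Each requires at most one cut of one leaf along a grid hyperplane, and the number of leaves at most triples. Repeat for $j=1,\dots,d$; all margins can only decrease along the way. ∎

**Proposition 4 (Refinement).** *Let $f$ be a probability density that is constant on the $K$ leaves of a tree. In each case below, one can build from $f$ a refinement $\mathcal L^+$ and a density $g\in\mathcal C_{\mathcal L^+}$ that satisfy the stated bounds for all $c\in\mathcal C$ simultaneously. The constant $A$ depends only on $d$.*

*(a) For $p=1$: $\ |\mathcal L^+|\le AK$ and $\|g-c\|_1\le(d+1)\|f-c\|_1$.*

*(b) For $1<p<\infty$ and $f\le M$: $\ |\mathcal L^+|\le AK^2$ and $\|g-c\|_p\le AM\|f-c\|_p$.*

*(c) For $1<p<\infty$: $\ |\mathcal L^+|\le K^d$ and $\|g-c\|_p\le2\|f-c\|_p$. When $p=2$, the factor $2$ can be replaced by $1$.*

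**Proof.** Put $\Delta=\|f-c\|_p$, so that $\|m_jf-1\|_p\le\Delta$.

(a) Trim with $\alpha=1$. Since $\int(m_jf-1)_+=\frac12\|m_jf-1\|_1$, the removed mass $\varepsilon$ is at most $d\Delta/2$. If $\varepsilon=0$, take $g=f$. Otherwise each $(1-m_jf^-)/\varepsilon$ is a probability density, constant on grid intervals. Let $Q_j$ be its quantile function.

We apply the north-west corner rule. Draw $V$ uniformly on $(0,1)$, then draw a uniform point of the grid cell containing $(Q_1(V),\dots,Q_d(V))$. The density $\phi$ of this point has margins $(1-m_jf^-)/\varepsilon$. Hence $g=f^-+\varepsilon\phi$ belongs to $\mathcal C$, and $\|g-f\|_1\le2\varepsilon\le d\Delta$.

The cells charged by $\phi$ form a chain for the coordinatewise order, so there are at most $dK$ of them. Each lies in one leaf of the trimmed tree. Within a leaf, one grid hyperplane separates the first of these cells from all later ones. Thus one cut per cell separates them, and at most $2d$ more cuts isolate each. This gives $|\mathcal L^+|\le\{3^d+d(2d+1)\}K$.

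(b) Note that $M\ge1$. Trim with $\alpha=1+1/d$. The inequality $(y-\alpha)_+\le d^{p-1}|y-1|^p$ gives
$$\|f-f^-\|_p^p\le M^{p-1}\|f-f^-\|_1\le(dM\Delta)^p.$$
Put $\rho_j=(m_jf^--1)_+$, so that $\rho_j\le1/d$ and $\|\rho_j\|_p\le\Delta$. The function $f^\circ=f^-\{1-\sum_j\rho_j(u_j)\}$ is non-negative, and $m_jf^\circ\le(1+\rho_j)(1-\rho_j)\le1$. The deficits $e_j=1-m_jf^\circ\ge0$ have a common integral $\varepsilon$, and
$$\|e_j\|_p\le\|c-f^\circ\|_p\le(1+2dM)\Delta,\qquad\varepsilon=\|f-f^\circ\|_1\le3d\Delta.$$
All margins of $g^*=f^\circ+\sum_je_j(u_j)$ equal $1+(d-1)\varepsilon$. On a leaf $\ell$ of the trimmed tree,
$$g^*(u)=\sum_j\gamma_j(u_j),\qquad\gamma_j=(1/d-\rho_j)\,f^-|_\ell+e_j\ge0,$$
and each $\gamma_j$ has at most $K$ steps. We now move the $d$ summands onto disjoint parts of $\ell$ without changing their margins.

For $j=1,2$, divide $\ell_j$ into $d$ numbered classes of equal length and equal $\gamma_j$-integral, using at most $2d$ cuts. This is an elementary case of necklace splitting [16]. Close the interval into a circle. By continuity and averaging, some arc of relative length $1/d$ carries the fraction $1/d$ of the integral. Remove it, close the gap, and repeat with $d-1$.

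Define the *colour* of $u\in\ell$ as the sum modulo $d$ of the class numbers of $u_1$ and $u_2$. If $\gamma_j$ is not identically zero on $\ell_j$, consider the product law on $\ell$ proportional to $\gamma_j(u_j)\,du$. Under it the two class numbers are independent and uniform. The colour is thus uniform and independent of each single coordinate. It follows that $d\gamma_j(u_j)\mathbf 1\{\text{colour}=j\}$ and $\gamma_j(u_j)$ have the same margins on $\ell$.

Let $\tilde g$ equal $d\gamma_j(u_j)$ on the points of colour $j$, and put $g=\tilde g/\{1+(d-1)\varepsilon\}$. Then $g\in\mathcal C$. Each trimmed leaf is cut into at most $(2d+1)^2$ boxes of one colour, and each of these into at most $K$ slices, so $|\mathcal L^+|\le AK^2$. Finally, $|\tilde g-f^-|\le d\sum_j(e_j+M\rho_j)(u_j)$. Hence
$$\|g-f^-\|_p\le\|\tilde g-f^-\|_p+(d-1)\varepsilon M\le AM\Delta,$$
and the triangle inequality gives the claim.

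(c) Let $g$ minimize $\|g-f\|_p$ over $\mathcal C_{\mathcal G}$. The checkerboard approximation $\Pi_{\mathcal G}c$ belongs to $\mathcal C_{\mathcal G}$, so
$$\|g-f\|_p\le\|\Pi_{\mathcal G}(c-f)\|_p\le\Delta.$$
This gives the factor $2$. For $p=2$, it also shows that $g$ is the projection of $f$ onto the closed convex set $\mathcal C\cap L^2$, and this projection is a contraction. ∎

### 2.4. Optimal number of leaves

The three orders cannot be lowered, even by a method that knows $c$ and may use any partition into boxes.

**Proposition 5 (Lower bounds).** *Fix $B\ge1$ and $1\le p<\infty$. There is $a=a(d,p,B)>0$ with the following property. For all large $K$ and in each case below, there are $c\in\mathcal C$ and a tree $\mathcal L$ with at most $K$ leaves such that, if $\mathcal M$ is a finite partition into boxes and some $g\in\mathcal C_{\mathcal M}$ satisfies*
$$\|g-c\|_p\le B\,\|\Pi_{\mathcal L}c-c\|_p,$$
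*then:*

*(a) $|\mathcal M|\ge aK$, for $p=1$;*

*(b) $|\mathcal M|\ge aK^2$, for $p>1$, with $1/2\le c\le3/2$;*

*(c) $|\mathcal M|\ge aK^d$, for $p>1$.*

**Proof.** Divide $(0,1]$ into $2N$ equal intervals, and let $\sigma=\pm1$ alternate on them. Let $\sigma_0$ equal $1$ on $(0,1/2]$ and $-1$ on $(1/2,1]$. Define the copula density $c_0(u)=1+\sigma_0(u_1)\sigma(u_2)/4$. The trees below have $O(N)$ leaves, and we take $N$ proportional to $K$.

(a) Take $c=c_0$, with its $4N$ cells as leaves. Then $g=c_0$, and each box of $\mathcal M$ lies in a single cell.

(b) For a small $0<\delta<1/(2N)$, take
$$c=c_0+\tfrac14\sigma(u_1)\{\mathbf 1_{u_2\le\delta}-\delta\}.$$
Cut at $u_2=\delta$, and use the $2N$ slices in $u_1$ below the cut and the $4N$ cells of $c_0$ above it. Then $|\Pi_{\mathcal L}c-c|\le\delta$, so $\|g-c\|_p\le B\delta$.

Since $g$ and $c_0$ have the same first margin, $\sigma(u_1)(g-c_0)$ has integral zero. By Hölder's inequality, its integral over $\{u_2\le\delta\}$ is at least $\delta(1-\delta)/4-B\delta^{2-1/p}$, which exceeds $\delta/8$ for small $\delta$. So $\phi=\delta^{-1}(g-c_0)\mathbf 1_{u_2>\delta}$ satisfies
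$$\|\phi\|_p\le B':=B+1,\qquad\Big|\int\sigma(u_1)\phi\Big|\ge\frac18.$$

Cut the boxes of $\mathcal M$ along $u_1=1/2$ and $u_2=\delta$. This gives at most $4|\mathcal M|$ boxes $k$ in $\{u_2>\delta\}$, which we sort into three groups.

- Suppose $|k_2|\ge1/N$. Then $c_0$ takes each of its two values on at least a third of $k$, so $\int_k|g-c_0|\ge\lambda(k)/6$. These boxes have total volume at most $6B'\delta$. For small $\delta$, they contribute at most $1/32$ to the integral in absolute value.
- Suppose instead $|k_2|<1/N$ and $|k_1|\ge16B'/N$. On $k$, $\phi$ does not depend on $u_1$, and the mean of $\sigma$ on $k_1$ is at most $1/(32B')$ in absolute value. These boxes also contribute at most $1/32$.
- Each remaining box has volume at most $16B'/N^2$.

Hölder's inequality on the last group gives $1/16\le B'(64B'|\mathcal M|/N^2)^{1-1/p}$.

(c) Put $E=\{\sigma=1\}$ and $F=\{\sigma=-1\}$. Let $Y$ be the union of the $N$ diagonal cubes $I^d$, where $I$ runs over the intervals of $F$. Then
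$$c=2^{d-1}\mathbf 1_{E^d}+(2N)^{d-1}\mathbf 1_Y$$
is a copula density. A tree with at most $(2d+1)N$ leaves isolates the cubes of $Y$, and then $|\Pi_{\mathcal L}c-c|\le2^{d-1}$. Hence $\|g-c\|_p\le2^{d-1}B$, and
$$\int_Yg\ge\tfrac12-\eta,\qquad\eta=2^{d-1}B\,\lambda(Y)^{1-1/p}\xrightarrow[N\to\infty]{}0.$$
Each set $\{u_j\in F\}$ contains $Y$ and has $g$-mass $1/2$. So $Z=\mathbb I\setminus(E^d\cup Y)$ has mass at most $d\eta$, and $E^d$ has mass at least $1/2-d\eta$.

Suppose that $k\in\mathcal M$ meets two of the cubes forming $E^d$. For some $j$, the side $k_j$ meets at least two intervals of $E$, and then $|k_j\cap F|\ge|k_j\cap E|/2$. The points of $k$ with $u_j\in F$ and all other coordinates in $E$ belong to $Z$. Thus $\lambda(k\cap Z)\ge\lambda(k\cap E^d)/2$. Together, these boxes carry at most $2d\eta$ of the mass of $E^d$.

For large $N$ the other boxes carry mass at least $1/4$ on $E^d$, and each meets $E^d$ in volume at most $(2N)^{-d}$. Since $\|g\mathbf 1_{E^d}\|_p\le2^{d-1}(1+B)$, Hölder's inequality gives
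$$\tfrac14\le2^{d-1}(1+B)\{|\mathcal M|(2N)^{-d}\}^{1-1/p}.\qquad∎$$

## 3. Estimation

Let $X_1,X_2,\dots$ be independent copies of a random vector with unknown continuous margins $F_j$ and copula density $c$. Put $U_{ij}=F_j(X_{ij})$, and let $R_{ij}$ be the rank of $X_{ij}$ among $X_{1j},\dots,X_{nj}$. The data enter only through the empirical checkerboard density [5],
$$z(u)=n^{d-1}\sum_{i=1}^n\prod_{j=1}^d\mathbf 1\{R_{ij}-1<nu_j\le R_{ij}\},$$
which belongs to $\mathcal C$. Fix $1\le p<\infty$ and a sequence $\tau=\tau_n\in(0,1]$ such that
$$\tau_n\to0,\qquad n\tau_n/\log n\to\infty.\tag{2}$$

### 3.1. Weights knowing the partition

**Definition 2 (Refined CORT estimator).** Given a tree $\mathcal L$, let $\hat c_n$ be the copula density built from $f=\Pi_{\mathcal L}z$ by Proposition 4(a) if $p=1$, and by Proposition 4(c) if $p>1$.

Let $T_j$ be the piecewise linear increasing bijection of $[0,1]$ that sends $R_{ij}/(n+1)$ to $U_{ij}$ for each $i$. Let $T$ act coordinatewise, and write $\mu(\ell)=\bar c_{T\ell}$.

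**Proposition 6 (Rank frequencies).** *There are $A_1,A_2$, depending only on $d$, such that the following holds for $n\ge2$, with $\delta_n=A_1\log n/n$, on an event $\Omega_n$ of probability at least $1-n^{-2}$. For every $j$, every interval $I$ and every box with $\lambda(\ell)\ge\delta_n$,*
$$\Big|\sqrt{|T_jI|}-\sqrt{|I|}\Big|\le\sqrt{\delta_n},\qquad|\bar z_\ell-\mu(\ell)|\le A_2\sqrt{\frac{\delta_n}{\lambda(\ell)}}\,\{1+\mu(\ell)\}.\tag{3}$$

**Proof.** Let $P$ be the law of the $U_i$ and $P_n$ their empirical measure. Boxes pick out at most $(2n+1)^{2d}$ subsets of $2n$ points. By the relative Vapnik–Chervonenkis inequalities [17, Theorem 5.1], with probability at least $1-8(2n+1)^{2d}e^{-nt/4}$ every box $k$ satisfies
$$|P_n(k)-P(k)|\le\sqrt{t\max\{P_n(k),P(k)\}}.$$
This implies $|\sqrt{P_n(k)}-\sqrt{P(k)}|\le\sqrt t$.

The $i$th cube in the definition of $z$ contains $R_i/(n+1)$, and each hyperplane bounding $\ell$ cuts at most one of these cubes. Hence $|\int_\ell z-P_n(T\ell)|\le2d/n$. Taking $t$ to be a suitable multiple of $\log n/n$, we obtain
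$$\Big|\Big(\int_\ell z\Big)^{1/2}-P(T\ell)^{1/2}\Big|\le\sqrt{\delta_n}\qquad\text{for all boxes }\ell.$$
Applied to slabs, this is the first bound, because $z$ and $c$ have uniform margins.

Put $\xi=\{\delta_n/\lambda(\ell)\}^{1/2}\le1$. Every side of $\ell$ has length at least $\lambda(\ell)$, so $\{\lambda(T\ell)/\lambda(\ell)\}^{1/2}$ lies between $(1-\xi)^d$ and $(1+\xi)^d$. Dividing the last display by $\lambda(\ell)^{1/2}$ gives $|\sqrt{\bar z_\ell}-\sqrt{\mu(\ell)}|\le2^d\xi\{1+\sqrt{\mu(\ell)}\}$, and the second bound follows. ∎

By the Borel–Cantelli lemma, almost surely $\Omega_n$ holds for all large $n$. From now on we work on $\Omega_n$ with $n$ large. By (2) and (3), for $|I|\ge\tau$ and $\lambda(\ell)\ge\tau$,
$$\tfrac12|I|\le|T_jI|\le2|I|,\qquad\lambda(T\ell)\ge\tfrac12\lambda(\ell),\qquad\sup_y|T_j(y)-y|\le2\sqrt{\delta_n}.\tag{4}$$

**Proposition 7 (Arbitrary trees).** *Let $c\in L^p$. Let $\varepsilon_n$ be the supremum of $\|\Pi_{\mathcal L}(z-c)\|_p$ over all partitions into boxes of volume at least $\tau_n$. Then $\varepsilon_n\to0$ almost surely. For every tree with leaves of volume at least $\tau_n$, however it depends on the data,*
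$$\|\hat c_n-c\|_p\le\kappa_p\{\|\Pi_{\mathcal L}c-c\|_p+\varepsilon_n\},$$
*where $\kappa_1=d+1$, $\kappa_2=1$, and $\kappa_p=2$ otherwise. In particular, $\hat c_n$ is strongly consistent if the largest leaf diameter tends to zero almost surely.*

**Proof.** Put $Q\phi=\sum_{\ell\in\mathcal L}\bar\phi_{T\ell}\mathbf 1_\ell$. By Jensen's inequality and (4), $\|Q\phi\|_p\le2\|\phi\|_p$. By (3),
$$\|\Pi_{\mathcal L}z-Qc\|_p\le A_2\sqrt{\delta_n/\tau}\,(1+2\|c\|_p)\to0.$$
The increasing affine map from $\ell$ onto $T\ell$ moves each coordinate by at most $2\sqrt{\delta_n}$. For uniformly continuous $\phi$, it follows that
$$\|Qc-\Pi_{\mathcal L}c\|_p\le3\|c-\phi\|_p+o(1),$$
uniformly in $\mathcal L$. Such functions are dense in $L^p$, so $\varepsilon_n\to0$. The inequality now follows from Proposition 4. The last assertion follows from $\|\Pi_{\mathcal L}c-c\|_p\le2\|c-\phi\|_p+\|\Pi_{\mathcal L}\phi-\phi\|_p$. ∎

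This is a valid form of [1, Proposition 7]. We next remove the assumption on diameters.

### 3.2. Full estimation procedure

A split of $\ell$ is *admissible* if all its children have volume at least $\tau$. Its *gain* is
$$G=\sum_{k\text{ child of }\ell}\lambda(k)\,|\bar z_k-\bar z_\ell|^p.$$
For $p=2$, this is the decrease of the splitting loss used in [1].

**Algorithm 1 (Refined CORT estimation).**

1. Start from the single leaf $\mathbb I$.
2. In each leaf that has an admissible split, find one that maximizes $2^{-|D|}G$. Perform it if this maximum exceeds $\tau$.
3. Repeat step 2 until no leaf is split.
4. Return the estimator of Definition 2.

The maxima exist by compactness, and ties may be broken by any measurable rule. The weight $2^{-|D|}$ takes the place of the Monte Carlo test that selects the splitting dimensions in [1].

Let $\Gamma(\ell)$ be the largest admissible gain in $\ell$, or $0$ if there is no admissible split. Then
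$$G>\tau\ \text{ and }\ G\ge2^{-d}\Gamma(\ell)\ \text{ if }\ell\text{ is split};\qquad\Gamma(\ell)\le2^d\tau\ \text{ otherwise.}\tag{5}$$

If a regular grid divides $\ell$ into $N$ cells of volume at least $\tau$, then every cell $k$ satisfies
$$\lambda(\ell)\,|\bar z_k-\bar z_\ell|^p\le(2^dN)^p\,\Gamma(\ell).\tag{6}$$
Indeed, $\mathbf 1_k$ is a signed sum of the indicators of the $2^d$ sets $\prod_j(a_j,x_j]$, where $a$ is the lower corner of $\ell$ and $x$ is a vertex of $k$. Each such set is empty, or is $\ell$, or is a child of an admissible split. The integral of $z-\bar z_\ell$ over it is therefore at most $\lambda(\ell)^{1-1/p}\Gamma(\ell)^{1/p}$ in absolute value. Summing gives (6).

### 3.3. Consistency

We bound the error at one level of the tree by the gain of the next level, an idea taken from the analysis of regression trees [9, 10].

**Proposition 8 (Consistency).** *Let $1\le p<\infty$ and assume (2). The output $\hat c_n$ of Algorithm 1 is a copula density and depends only on the ranks. For every copula density $c\in L^p$,*
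$$\Pr\Big(\lim_{n\to\infty}\|\hat c_n-c\|_p=0\Big)=1.$$

**Proof.** Fix $\eta>0$. Choose a uniformly continuous $\phi$ with $\|c-\phi\|_p\le\eta$. Choose an integer $b$ such that $\phi$ oscillates by at most $\eta$ on boxes with sides at most $1/b$, and put $\eta'=\eta(4b)^{-d}$. Then choose $\phi'$, bounded by some $M$, with $\|c-\phi'\|_p\le\eta'$. Finally choose an integer $J$ with $2MJ^{-1/\max(p,2)}\le\eta'$.

Let $\mathcal L_i$ be the tree truncated at depth $i$, and write $\Pi_i=\Pi_{\mathcal L_i}$. The increments $\Pi_{i+1}\phi'-\Pi_i\phi'$ are orthogonal and bounded by $2M$. For some $i<J$, the increment has $L^2$ norm at most $MJ^{-1/2}$, and hence $L^p$ norm at most $\eta'$. For this $i$,
$$\|\Pi_{i+1}c-\Pi_ic\|_p\le3\eta'.$$

Divide each leaf of $\mathcal L_i$ of volume at least $b^d\tau$ into $b$ equal parts along every axis. Let $\Pi'$ be the averaging operator of the resulting partition. The undivided leaves have total volume at most $2^{dJ}b^d\tau\to0$. Hence
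$$\|c-\Pi'c\|_p\le2\eta+\|\phi-\Pi'\phi\|_p\le3\eta+o(1).$$
By (5) and (6),
$$\|\Pi'z-\Pi_iz\|_p^p\le(2b)^{dp}\sum_{\ell\in\mathcal L_i}\Gamma(\ell)\le(2b)^{dp}\,2^d\big\{\|\Pi_{i+1}z-\Pi_iz\|_p^p+2^{dJ}\tau\big\}.$$
All cells of these three partitions have volume at least $\tau$. By Proposition 7 we may replace $z$ by $c$, which gives
$$\|\Pi'c-\Pi_ic\|_p\le3\eta'(4b)^d+o(1)=3\eta+o(1).$$
The final tree $\mathcal L$ refines $\mathcal L_i$, so $\|c-\Pi_{\mathcal L}c\|_p\le2\|c-\Pi_ic\|_p\le12\eta+o(1)$. Since $\eta$ is arbitrary, Proposition 7 concludes. ∎

**Remark 2 (Tail dependence).** A bivariate copula $C$ with density in $L^2$ satisfies $C(t,t)^2/t^2\le\int_{(0,t]^2}c^2\to0$. An $L^2$ theory therefore excludes tail-dependent copulas, including the Clayton example of [1]. The case $p=1$ covers them, and its refinement multiplies the number of leaves by only a constant.

**Remark 3 (Bounded densities).** If $c$ is bounded, (3) shows that $\Pi_{\mathcal L}z\le1+2\|c\|_\infty$ for large $n$. Proposition 4(b) may then replace Proposition 4(c). Consistency and the upper bound below continue to hold, with $O(|\mathcal L|^2)$ leaves in every dimension.

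### 3.4. Rate of convergence

**Proposition 9 (Rates).** *Run Algorithm 1 with $p=2$, under (2). Let $q=|S|\ge2$ and*
$$\beta=\frac{2s}{2s+q+1+(q-1)^2/s}.$$
*There are $a,A>0$, depending only on $d,s,H$, such that the following holds for all large $n$.*

*(a) For every $c\in\mathcal H(s,H,S)$, with probability at least $1-n^{-2}$, no coordinate outside $S$ is split and $\|\hat c_n-c\|_2^2\le A\tau_n^\beta$.*

*(b) If $q=2$, so that $\beta=2s^2/\{(s+1)(2s+1)\}$, some $c\in\mathcal H(s,H,S)$, depending on $n$, satisfies $\|\hat c_n-c\|_2^2\ge a\tau_n^\beta$ with probability at least $1-n^{-2}$.*

The algorithm uses none of $s$, $H$ and $S$. With $\tau_n=(\log n)^2/n$, for example, its worst-case squared error over a bivariate Lipschitz class has exact order $\{(\log n)^2/n\}^{1/3}$.

**Proof.** We work on $\Omega_n$, and $\lesssim$ hides constants depending only on $d,s,H$. Since $c\le1+dH$, (3) gives, uniformly over the class,
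$$\lambda(k)\{\bar z_k-\mu(k)\}^2\lesssim\delta_n=o(\tau)\qquad\text{whenever }\lambda(k)\ge\tau.\tag{7}$$

*Step 1: a thin cut has a small gain.* Hölder continuity limits the gain along a narrow side, as is also used in [14]. We need a bound in terms of the width of the piece that is cut off.

Let $\ell$ have side lengths $h_i$, and suppose that it is split by $(x,D)$ with gain $G$. Fix $j\in D$, and let $w\le h_j/2$ be the distance from $x_j$ to the nearer end of $\ell_j$. Let $k$ run over the children of $(x,D\setminus\{j\})$, with $k=\ell$ if $D=\{j\}$. Write $k(y)$ for the part of $k$ within distance $y$ of that end. Adding a cut at distance $y$ increases the gain by
$$\frac{y}{h_j-y}R(y)^2,\qquad R(y)^2=\sum_k\lambda(k)(\bar z_{k(y)}-\bar z_k)^2.$$
Because of the weight $2^{-|D|}$, the increase at $y=w$ is at least $G/2$.

Put $w'=2w$ if $w\le h_j/3$, and $w'=h_j$ otherwise, so that $w'\le3w$. In the first case the cut at $2w$ is admissible, and optimality gives $R(2w)\le R(w)/\sqrt2$. In the second case $R(w')=0$. In both cases the triangle inequality yields
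$$R(w)^2\le12\sum_k\lambda(k)(\bar z_{k(w)}-\bar z_{k(w')})^2.$$
Thus $G\le48\sum_k\lambda(k(w))(\bar z_{k(w)}-\bar z_{k(w')})^2$. Replace $\bar z$ by $\mu$ using (7), and absorb the error using $G>\tau$:
$$G\lesssim\frac{w}{h_j}\lambda(\ell)\max_k|\mu(k(w))-\mu(k(w'))|^2.\tag{8}$$
The right side vanishes if $j\notin S$, so only coordinates in $S$ are split. Let $\omega(\ell)$ be the oscillation of $c$ on $T\ell$. By (4) and (8),
$$G\lesssim\frac{w}{h_j}\lambda(\ell)\min\{\omega(\ell)^2,w^{2s}\}.\tag{9}$$

*Step 2: every leaf has a small oscillation.* Let $a_0\le1$ be a small constant and $A_0\ge2^d$ a large one. Define $r,w_0,v$ by
$$w_0=a_0r^{1+(q-1)/s},\qquad v=r^2w_0^{q-1},\qquad r^{2s}v=A_0\tau.$$
Then $r^{2s}$ is a constant multiple of $\tau^\beta$. For large $n$ we have $r\le1$, $w_0\le r^2$ and $\tau\le r^2$. In this step the hidden constants do not depend on $a_0$ or $A_0$.

Call $\ell$ *rough* if $\omega(\ell)>8qHr^s$, and put $\psi(h)=\min(h,r^2/h)$. Suppose that $\ell$ is rough and that all its sides are at least $w_0$. By (4), some side $h_i$ with $i\in S$ exceeds $r$. Therefore $\prod_{i\in S}\psi(h_i)\ge v$.

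Divide each side $i\in S$ into $\lceil h_i/r\rceil$ equal parts, giving $N$ cells. They have volume at least $2^{-q}v\ge\tau r^{-2s}$, and $\lambda(\ell)/N^2\ge4^{-q}\prod_{i\in S}\psi(h_i)$. On the image of each cell, $c$ oscillates by at most $2qHr^s\le\omega(\ell)/4$. So two cells have values of $\mu$ at least $\omega(\ell)/2$ apart. By (7), $|\bar z_k-\mu(k)|=o(r^s)$ on every cell, and some cell has $|\bar z_k-\bar z_\ell|\ge\omega(\ell)/8$.

Now (6) gives $\Gamma(\ell)\gtrsim\omega(\ell)^2\prod_{i\in S}\psi(h_i)\gtrsim A_0\tau$. For large $A_0$, (5) shows that $\ell$ is split, with
$$G\gtrsim\omega(\ell)^2\prod_{i\in S}\psi(h_i)\ge\omega(\ell)^2v.\tag{10}$$
For $j\in D$, compare (9) and (10), using $\psi(h_i)\ge r^2h_i$ for $i\ne j$ and $\psi(h_j)\ge\min(w,r^2)$. This gives
$$w^{2s+1}\gtrsim r^{2s+2(q-1)}\min(w,r^2).$$
Hence $w\ge w_0$ if $a_0$ is small enough, and all children of $\ell$ have sides at least $w_0$.

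The parent of a rough node is rough. By induction from the root, every rough node is split and satisfies (10). In particular, no leaf is rough.

*Step 3: the upper bound.* Every split satisfies $(w/h_j)\lambda(\ell)\gtrsim\tau r^{-2s}$. For a rough node this follows from (9) and (10), and for any other node from (9) and $G>\tau$. Consider the largest $k$ in Step 1. Its two parts are children of volume at least $v'$, where $v'$ is a fixed multiple of $\tau r^{-2s}$.

The nodes of volume at least $v'$ form a subtree in which every split node has at least two children. There are thus fewer than $1/v'$ splits, and $|\mathcal L|\lesssim r^{2s}/\tau$. For $u$ in a leaf $\ell$,
$$|c(u)-\mu(\ell)|\le|c(u)-c(Tu)|+\omega(\ell)\lesssim\delta_n^{s/2}+r^s\lesssim r^s.$$
With (7), this gives $\|\Pi_{\mathcal L}z-c\|_2^2\lesssim|\mathcal L|\delta_n+r^{2s}\lesssim\tau^\beta$. Proposition 4(c) now proves (a).

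*Step 4: the lower bound.* Take $S=\{1,2\}$. Let $W$ have mean zero on $[0,1]$, and let its oscillation on every subinterval $I$ lie between two positive multiples of $|I|^s$. For $s=1$, use $y-1/2$. For $s<1$, use the centred Weierstrass function $\sum_{i\ge1}b^{-is}\sin(b^iy)$ with $b$ large; both bounds are established in [18, Example 11.3].

Put $w_1=\tau^{1/(2s+1)}$, and redefine $r$ so that $1/r$ is the least multiple of $32$ with $r^{s+1}\le w_1^s$. Set
$$\chi(y)=\min(1,8y-3),\qquad\zeta(y)=r^s\sin(2\pi y/r)\,\mathbf 1_{[15/16,\,31/32]}(y),$$
$$c(u)=1+W(u_1)\{\chi(u_2)+\epsilon\zeta(u_2)\},\qquad0<\epsilon\le\tfrac12.$$
Both $\chi$ and $\zeta$ have mean zero, with $s$-Hölder constants bounded independently of $r$. After multiplying $W$ by a small constant, $c$ belongs to $\mathcal H(s,H,S)$ for all $r$ and $\epsilon$.

We claim that, for a small constant $\epsilon$, no split cuts coordinate $2$ above $7/8$. Otherwise take such a split closest to the root. Its node has $\ell_2=(a_2,1]$ with $a_2\le7/8$.

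Apply (8) with $j=2$. If the nearer end is $1$, then $w'<3/8$. If it is $a_2$, then $h_2<1/4$. In either case the second sides of $k(w)$ and $k(w')$ lie in $(5/8,1]$, so $\chi=1$ on their images under $T_2$. Each image has an endpoint at $1$ or at $T_2(a_2)\le7/8+o(1)$. It therefore misses the support of $\zeta$ or has length at least $1/32$. The integral of $\zeta$ over any interval is at most $r^{s+1}$ in absolute value. Hence
$$G\lesssim\epsilon^2h_1w_1^{2s}.\tag{11}$$

On the other hand, $G\gtrsim h_1w_1^{2s}$, with a constant independent of $\epsilon$. If $h_1\le w_1$, this follows from $G>\tau$. If $h_1>w_1$, divide $\ell$ into $N$ columns and four rows, where $N$ is a large constant. On the image of the top row, $\chi+\epsilon\zeta\ge1/2$. By (4) and the two oscillation bounds on $W$, two cells of that row have values of $\mu$ that differ by $\gtrsim h_1^s$. By (7), the squared errors on these cells are $O(\delta_n/h_1)=o(h_1^{2s})$. Since $\lambda(\ell)\ge h_1/8$, (5) and (6) give $G\gtrsim h_1^{2s+1}\ge h_1w_1^{2s}$. For small $\epsilon$ this contradicts (11), and the claim follows.

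Thus $\hat c_n$ does not depend on $u_2$ in the strip $\{u_2>7/8\}$. On that strip, $c=1+W(u_1)+\epsilon W(u_1)\zeta(u_2)$, and the last term is orthogonal to every function that does not depend on $u_2$. Therefore
$$\|\hat c_n-c\|_2^2\ge\epsilon^2\|W\|_2^2\|\zeta\|_2^2\gtrsim r^{2s}\gtrsim\tau^\beta.\qquad∎$$

## 4. Conclusion

Uniform margins cannot in general be imposed on the leaves of a tree without losing consistency. They can be imposed on a refinement at a constant cost in error, and the optimal size of that refinement is of order $K$, $K^2$ or $K^d$, according to the norm and to boundedness. With this step, the greedy construction gives a genuine copula that is strongly consistent from ranks for every density in $L^p$.

The rates of Proposition 9 are slower than the usual minimax density rate $n^{-2s/(2s+q)}$. Part (b) shows that, for bivariate dependence, this gap belongs to Algorithm 1 itself. We have not determined its exact exponent for $q\ge3$.
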